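# The complexity of the nested distance for stagewise-independent processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the nested distance of order $p$ between two finitely supported stagewise-independent processes in $\mathbb R^m$, when the stage distances are combined in an $\ell_q$ norm. For fixed rational exponents ($q=\infty$ is allowed), we prove that evaluating it to a requested number of digits takes polynomial time if $q=p$, $q=\infty$ or $m=1$. In all other cases it is PSPACE-complete, even with two equally likely outcomes per stage. A relative error $\delta$ can always be reached in time polynomial in the input size and $1/\delta$.

**Contents**

1. Introduction
2. Plans and nested distances
3. Algorithms for stagewise independent processes
4. The binary case
5. The lower bound
6. Examples

## 1 Introduction

The nested distance [10] measures how well a scenario tree approximates the uncertainty in a multi-stage stochastic program. Its evaluation by dynamic programming takes one transport problem for each pair of nodes in the same stage, so the work is exponential in the number of stages $T$.

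Cabral and da Costa [5] showed that $T$ transport problems are enough under two hypotheses. Both processes must be *stagewise independent* (SWI), and the $p$-th power of the distance between scenarios must be a sum over stages, where $p$ is the order of the nested distance.

The second hypothesis ties the metric to the order. It excludes the Euclidean metric with order 1. It also excludes the sum of the stage distances, which is the metric of Pflug and Pichler [11], with any order above 1. Since independence already removes the dependence of the transition probabilities on the node, one may hope for an efficient formula in these cases too. Our aim is to show that there is none, unless $\mathrm P=\mathrm{PSPACE}$.

### 1.1 The cost of evaluating transport distances

Taşkesen, Shafieezadeh-Abadeh, Kuhn and Natarajan [14] proved that high-precision evaluation of the ordinary Wasserstein distance between a product distribution and a two-point distribution is #P-hard. For the nested distance, the closest results we know are those of Ben Daniel [2, 3]. He proves PSPACE-completeness for two sequences of fair bits when the cost is the disagreement between the outputs of two programs. These programs are part of the input and carry the reduction.

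PSPACE-hardness is also known for budget constraints [7] and variance penalties [12] in acyclic Markov decision processes, where the reduction designs the control states and the transition probabilities. In our lower bound, the cost is a fixed power of a fixed norm, there are no control states, and all branching probabilities are $1/2$. Only the positions of the outcomes can be chosen.

We classify all metrics that combine the stage distances in an $\ell_q$ norm, for fixed rational exponents and $q=\infty$. Evaluation to $b$ binary digits takes time polynomial in $b$ and in the size of the marginals when $q=p$ (the case of [5]), when $q=\infty$, and when the processes are scalar. **In every other case it is PSPACE-complete.** This holds already in the plane, when one process is a sequence of fair signs on the horizontal axis and the other is a small perturbation of such a sequence on the vertical axis.

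The lower bound concerns high precision, and it has to: a relative error $\delta$ can be reached in time polynomial in the input size and $1/\delta$. Under the exponential time hypothesis, this dependence cannot be lowered to $\delta^{-o(1)}$ in the hard cases.

The application in [5] has a similar limit. For the Euclidean metric and order 2, optimal scenario generation splits into one K-means problem per stage. For every other rational order, we prove that evaluating the error of the best binary tree is PSPACE-hard, even for a planar SWI process with four outcomes per stage. We also show that SWI trees can then be strictly suboptimal.

### 1.2 Organization

Section 2 fixes the definitions, and section 3 gives the algorithms. In section 4 we show that the nested distance between binary SWI trees can imitate a betting game with a cubic objective. In section 5 we encode quantified formulas in this game and obtain the main theorem. Section 6 gives the consequences for the structure of optimal plans and for scenario generation.

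## 2 Plans and nested distances

### 2.1 The nested distance

We fix a dimension $m\ge1$, rational numbers $p,r\ge1$, and an exponent $q\ge1$ that is rational or infinite. The distance between scenarios $\xi,\zeta\in(\mathbb R^m)^T$ is
$$
d(\xi,\zeta)=\Big(\sum_{t=1}^T\|\xi_t-\zeta_t\|_r^q\Big)^{1/q},
$$
with a maximum over $t$ if $q=\infty$. The Euclidean metric is the case $q=r=2$. For finite $q$ we write $\alpha=p/q$.

We identify a tree with a finitely supported law on scenarios, and omit the deterministic root. A *plan* between trees $P$ and $Q$ is a law $\pi$ of $(\xi,\zeta)$ such that, given $(\xi_{<t},\zeta_{<t})$, the variable $\xi_t$ has law $P(\cdot\mid\xi_{<t})$ and $\zeta_t$ has law $Q(\cdot\mid\zeta_{<t})$. These are the constraints in successor form of [5, Lemma 1]. The nested distance is given by
$$
\mathbf d_{\mathrm N}(P,Q)^p=\min_\pi\ \mathbb E_\pi\, d(\xi,\zeta)^p .
$$

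A tree is SWI if $P=P_1\otimes\dots\otimes P_T$. A plan between SWI trees chooses a coupling of $P_t$ and $Q_t$ after each joint history. The set of available couplings does not depend on the history, but the choice may.

### 2.2 The evaluation problem

The input consists of the marginals $P_t$ and $Q_t$, with rational outcomes and probabilities written in binary, and of an integer $b\ge1$ written in unary. To *evaluate* a quantity is to compute it with relative error at most $2^{-b}$.

Evaluation is PSPACE-hard if every problem in PSPACE can be decided in polynomial time with one evaluation. It is PSPACE-complete if it can also be done in polynomial space.

Constants in $O(\cdot)$ depend only on the fixed parameters $m,p,q,r$.

## 3 Algorithms for stagewise independent processes

### 3.1 Dynamic programming

For SWI trees, the past matters only through the cost accumulated so far. If $q<\infty$, then $\mathbf d_{\mathrm N}^p=V_0(0)$, where
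$$
V_T(s)=s^\alpha,\qquad
V_{t-1}(s)=\min_\gamma\sum_{x,y}\gamma(x,y)\,V_t\big(s+\|x-y\|_r^q\big),
\tag{1}
$$
and $\gamma$ ranges over the couplings of $P_t$ and $Q_t$.

**Lemma 1.** *The nested distance between SWI trees can be evaluated in polynomial space. It can also be evaluated in time polynomial in the input size and $2^b$. If $q\in\{p,\infty\}$, it can be evaluated in polynomial time.*

*Proof.* The optimal value is monotone and homogeneous in the stage costs, and each minimum in (1) is monotone and homogeneous in the values of $V_t$. Rounding these numbers with relative error $\delta\le 1/T$ therefore causes a total relative error $O(T\delta)$. So polynomially many digits suffice throughout.

If $q=p$, then $V_t(s)=s+V_t(0)$ and only $T$ linear programs remain, as in [5]. If $q=\infty$, replace the sum in the argument of $V_t$ by $\max(s,\|x-y\|_r)$ and put $V_T(s)=s^p$. The state is then zero or one of polynomially many stage distances. This proves all three assertions in these two cases.

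For any other $q$, evaluate (1) depth first. The recursion has depth $T$ and stores one linear program of polynomial size at each level, which gives the space bound.

For the time bound, round each nonzero partial sum up to a power of $1+\delta$. Along every pair of scenarios, the final sum grows by a factor of at most $(1+\delta)^T$. The number of states is polynomial in the input size and $1/\delta$. It remains to take $\delta$ equal to a small constant times $2^{-b}/T$. ∎

### 3.2 Scalar processes

On the line, the optimal plan is known in advance. The argument is of the kind used in [13, 1] for the Knothe–Rosenblatt coupling. Its cost is still a sum over exponentially many scenarios, which we evaluate by approximating a power with a sum of exponentials, as in Beylkin and Monzón [4].

**Lemma 2.** *If $m=1$, the nested distance between SWI trees can be evaluated in polynomial time.*

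*Proof.* By Lemma 1 we may assume $q<\infty$. Let $(\xi_t^*,\zeta_t^*)$ be independent quantile couplings of $P_t$ and $Q_t$. On the line, the quantile coupling minimizes $\mathbb E\,\phi(\xi_t-\zeta_t)$ for every convex $\phi$ [16, §2.2]. The function
$$
\phi_t(z_1,\dots,z_t)=\mathbb E\,\big\|(z_1,\dots,z_t,\xi^*_{t+1}-\zeta^*_{t+1},\dots,\xi^*_T-\zeta^*_T)\big\|_q^p
$$
is convex in $z_t$. Hence $\phi_t(\xi_1-\zeta_1,\dots,\xi_t-\zeta_t)$ is a submartingale under every plan. It follows that $\mathbf d_{\mathrm N}^p=\mathbb E S^\alpha$, where $S=\sum_t|\xi_t^*-\zeta_t^*|^q$ has independent terms.

The nonzero values of $S$ lie in $[2^{-B},2^B]$, with $B$ polynomial in the input size. Put $k=\lfloor\alpha\rfloor+1$ and $\beta=k-\alpha\in(0,1]$. For $s\in[2^{-B},2^B]$, the Schwartz function $\psi(y)=\exp(\beta y-se^y)$ satisfies
$$
\int\psi(y)e^{i\omega y}\,dy=\Gamma(\beta+i\omega)\,s^{-\beta-i\omega}.
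$$
Stirling's formula gives $|\Gamma(\beta+i\omega)|=O(e^{-|\omega|})$. By Poisson summation, for $0<h\le1$,
$$
h\sum_{j\in\mathbb Z}\psi(jh)=\Gamma(\beta)\,s^{-\beta}\big(1+O(e^{-2\pi/h})\big).
$$

We have $\psi(y)\le e^{\beta y}$ for all $y$, and $\psi(y)\le2s^{-2}e^{-y}$ for $y\ge0$. So we obtain relative error $2^{-b-2}$ with $1/h=O(b)$, keeping only the terms with $|jh|=O(B+b)$. After multiplication by $s^k$, the approximation is also valid at $s=0$. Thus $\mathbb E S^\alpha$ is approximated by the sum of polynomially many terms
$$
\frac h{\Gamma(\beta)}\sum_j e^{\beta jh}\,\mathbb E\big[S^k\exp(-e^{jh}S)\big].
$$

Fix $j$, and consider the vector $\big(\mathbb E[S^i\exp(-e^{jh}S)]\big)_{0\le i\le k}$. By the binomial formula, adding an independent term to $S$ multiplies this vector by an explicit square matrix of order $k+1$. Each expectation is therefore obtained from a product of $T$ matrices.

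All matrix entries and coefficients are at most $2^{\mathrm{poly}}$. Also, $\mathbb E S^\alpha\ge2^{-\mathrm{poly}}$ unless $P=Q$, in which case the distance is zero. Fixed-point arithmetic with polynomially many digits is thus enough. ∎

## 4 The binary case

In sections 4, 5.1 and 5.2 we assume $m=2$ and $q\notin\{p,\infty\}$, so that
$$
\rho:=\alpha-1\ne0 .
$$
Let $e_1,e_2$ be the standard basis of the plane. We take $P_t$ uniform on $\{e_1,-e_1\}$, and $Q_t$ uniform on two points $y_t^+$ and $y_t^-$ close to $e_2$ and $-e_2$.

### 4.1 Plans as strategies

Let $\sigma_1,\dots,\sigma_T$ be independent fair signs. A *strategy* $\mathbf u$ chooses an *option* $u_t\in\{0,1\}$ as a function of $\sigma_1,\dots,\sigma_{t-1}$. It defines the plan
$$
\xi_t=(-1)^{u_t}\sigma_te_1,\qquad \zeta_t=y_t^{\sigma_t}.
$$
Every coupling of $P_t$ and $Q_t$ is a mixture of these two matchings. Drawing the matching independently for each history shows that every plan is a mixture of strategies; see also [2, Lemma 2.1].

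Define numbers $\Delta_t(u,\sigma)$ by
$$
\|y_t^\sigma-(-1)^u\sigma e_1\|_r^q=2^{q/r}\big(1+T\Delta_t(u,\sigma)\big).
\tag{2}
$$
They describe the four sides of the quadrilateral with vertices $e_1,y_t^+,-e_1,y_t^-$. Each option selects a pair of opposite sides. We have
$$
\mathbf d_{\mathrm N}(P,Q)^p=(2^{q/r}T)^\alpha\min_{\mathbf u}\Phi(\mathbf u),
\qquad
\Phi(\mathbf u)=\mathbb E\Big(1+\sum_t\Delta_t(u_t,\sigma_t)\Big)^\alpha .
\tag{3}
$$

### 4.2 The cubic game

A *cubic game* assigns a rational *stake* $a_t^u\ge0$ and a rational *fee* $f_t^u$ to each stage $t$ and option $u$. For a strategy $\mathbf u$, put
$$
X_t=\sum_{s\le t}\sigma_sa_s^{u_s},\qquad
A_t=\sum_{s\le t}(a_s^{u_s})^2,\qquad
F=\sum_{s\le T}f_s^{u_s}.
$$
The cost of the strategy is
$$
J(\mathbf u)=\mathbb E\big[X_T^3+F\big].
$$
Since the signs are fair, $X_t$, $X_t^2-A_t$ and $X_t^3-3X_tA_t$ are martingales. Therefore
$$
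\mathbb EX_t=0,\qquad \mathbb EX_t^2=\mathbb EA_t,\qquad \mathbb EX_t^3=3\,\mathbb E[X_tA_t].
\tag{4}
$$

### 4.3 Expanding the objective function

We now choose the quadrilaterals so that $\Phi$ imitates $J$. The variance of each bet is compensated by a shift of its mean, as with a risk premium. This cancels the second-order terms for all strategies at once, and leaves the cubic game as the leading term.

Let $R\ge T$ be an integer that bounds both $\sum_t\max_ua_t^u$ and $\sum_t\max_u|f_t^u|$. For a small rational constant $\varepsilon_0>0$, set
$$
\varepsilon=-\operatorname{sign}(\rho)\,\varepsilon_0R^{-4},\qquad
\eta=|\varepsilon|R,\qquad
\lambda=-\frac{\alpha\rho}{6}\,\varepsilon^3>0 .
$$
The constants in our error terms do not depend on $\varepsilon_0$. Note that
$$
T\eta\le\varepsilon_0,\qquad \eta^4=O(\varepsilon_0\lambda).
\tag{5}
$$

**Lemma 3.** *If $\varepsilon_0$ is small enough, one can compute in polynomial time rational points $y_t^\pm=\pm e_2+O(T\eta)$ such that*
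$$
\Big|\Delta_t(u,\sigma)-\Big(\varepsilon\sigma a_t^u-\frac\rho2\varepsilon^2(a_t^u)^2-\frac\rho6\varepsilon^3f_t^u\Big)\Big|\le\frac{\eta^4}T
\tag{6}
$$
*for all $t,u,\sigma$. For these points, uniformly over all strategies,*
$$
\Phi(\mathbf u)=1+\lambda J(\mathbf u)+O(\eta^4).
\tag{7}
$$

*Proof.* Fix $t$ and $\sigma$, and write $y_t^\sigma=\sigma\cdot(s,s')$. The left side of (6) vanishes for both options if
$$
(1-s)^r+(s')^r=B_0,\qquad (1+s)^r+(s')^r=B_1,
$$
where the numbers $B_u=2+O(T\eta)$ are prescribed by (2).

The function $(1+s)^r-(1-s)^r$ vanishes at $0$ and has derivative at least $1$ on $(-1,1)$. It therefore equals $B_1-B_0$ at a unique $s=O(T\eta)$, and then $s'=1+O(T\eta)$. The equations are smooth near $(0,1)$. Bisection with $O(\log(T/\eta))$ digits gives rational points that satisfy (6).

Now write $X=X_T$, $A=A_T$ and $z=\sum_t\Delta_t(u_t,\sigma_t)$. Then
$$
z=\varepsilon X-\frac\rho2\varepsilon^2A-\frac\rho6\varepsilon^3F+O(\eta^4),
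$$
where the first three terms are $O(\eta)$, $O(\eta^2)$ and $O(\eta^3)$. By (4), up to errors $O(\eta^4)$,
$$
\mathbb Ez=-\frac\rho2\varepsilon^2\,\mathbb EA-\frac\rho6\varepsilon^3\,\mathbb EF,\qquad
\mathbb Ez^2=\varepsilon^2\,\mathbb EA-\frac\rho3\varepsilon^3\,\mathbb EX^3,\qquad
\mathbb Ez^3=\varepsilon^3\,\mathbb EX^3 .
$$
We substitute these in Taylor's formula
$$
(1+z)^\alpha=1+\alpha\Big(z+\frac\rho2z^2+\frac{\rho(\rho-1)}6z^3\Big)+O(\eta^4).
$$
The terms in $\mathbb EA$ cancel, and the coefficient of $\mathbb EF$ is $\lambda$. The coefficient of $\mathbb EX^3$ is $\alpha\varepsilon^3\big(-\rho^2+\rho(\rho-1)\big)/6$, which also equals $\lambda$. ∎

## 5 The lower bound

### 5.1 Quantified subset sum

Given nonnegative integers $k_1,l_1,\dots,k_n,l_n,\tau$ in binary, it is PSPACE-complete to decide whether
$$
\exists x_1\,\forall v_1\cdots\exists x_n\,\forall v_n\in\{0,1\}:\qquad
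\Sigma:=\sum_{i=1}^n(k_ix_i+l_iv_i)=\tau ;
\tag{8}
$$
see Travers [15, Lemma 4] and [7, §5].

We borrow two ideas from Haase and Kiefer [7]. The universal player is replaced by a coin, and a penalty for exceeding the target is balanced by an incentive to take numbers. Two further difficulties arise here. A bet cannot add a chosen number, because its sign is random, and a cubic objective has no target.

Put
$$
L=1+\tau+\sum_i(k_i+l_i),\qquad \theta=nL+2\tau-\sum_il_i .
$$
Let $K=2^\kappa$ be the least power of two with $K\ge2(n+2)L$, and put
$$
M=2^{n+2}K^2,\qquad \Lambda=\frac{3M^2}{4K}=12\cdot4^nK^3 .
$$
The game has $T=2n+\kappa+2$ stages. In the table, $1\le i\le n$ and $1\le j\le\kappa$, and each entry is a pair (stake, fee).

| Stage | Option 0 | Option 1 |
|---|---|---|
| $2i-1$ | $\big(L,\ \Lambda(L^2+2^{i-n}k_i)\big)$ | $\big(L+2k_i,\ \Lambda(L+2k_i)^2\big)$ |
| $2i$ | $(l_i,\ \Lambda l_i^2)$ | same as option 0 |
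| $2n+j$ | $(2^{j-2},\ 0)$ | same as option 0 |
| $T-1$ | $\big((K+1)/2,\ 0\big)$ | same as option 0 |
| $T$ | $(0,\ 0)$ | $(M,\ -3M^2\theta)$ |

The first $2n$ stages play the formula, and the last stage creates a concave corner at $\theta$. The stages in between add a uniform noise from which the value zero is missing. This turns the concave corner into a convex one plus a quadratic term, and the fees cancel the quadratic term.

### 5.2 The value of the game

Write $x_i=u_{2i-1}$ and $v_i=(1+\sigma_{2i})/2$. Let $G_i$ be the event $\sigma_1=\sigma_3=\dots=\sigma_{2i-1}=1$, with $G_0$ the sure event, and let $G=G_n$.

We say that a strategy *wins* if $\Sigma=\tau$ everywhere on $G$. Given $G$, the $v_i$ are independent fair bits, and $x_i$ can be any function of $v_1,\dots,v_{i-1}$. So a winning strategy exists exactly when (8) is true.

**Lemma 4.** *One can compute in polynomial time a rational $J^*$ with the following properties. If (8) is true, some strategy has $J(\mathbf u)\le J^*-2$. Every strategy that does not win has $J(\mathbf u)\ge J^*+2$.*

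*Proof.* Let $Y=X_{2n}-\theta$ and $Z=X_{T-1}-X_{2n}$. Both $|X_{2n}|$ and $|\theta|$ are at most $(n+2)L$, so $Y$ is an integer with $|Y|\le K$.

The bets in stages $2n+1,\dots,2n+\kappa$ have a sum that is uniform on the $K$ points $-(K-1)/2,\dots,(K-1)/2$. After the next bet, $Z$ is uniform on $\{\pm1,\dots,\pm K\}$. It is independent of $Y$, and $|X_{T-1}|\le2K$. We now work backwards.

*The last stage.* Averaging over $\sigma_T$ gives
$$
\mathbb E\big[X_T^3+f_T^{u_T}\big]
=\mathbb EX_{T-1}^3+3M^2\,\mathbb E\big[u_T(Y+Z)\big]
\ge\mathbb EX_{T-1}^3+4K\Lambda\,\mathbb E\min(0,Y+Z).
\tag{9}
$$
Equality holds if $u_T=1$ exactly when $Y+Z<0$.

*The noise.* For an integer $y$ with $|y|\le K$, we have $\sum_{j=-K}^K|y+j|=K(K+1)+y^2$. Remove the term $j=0$ and use $2\min(0,s)=s-|s|$. This gives
$$
4K\,\mathbb E\min(0,y+Z)=2Ky-K(K+1)-y^2+|y| .
$$
By (4), $\mathbb EY=-\theta$ and $\mathbb EY^2=\theta^2+\mathbb EA_{2n}$. The fees before the last stage add up to $\Lambda(A_{2n}+H)$, where
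$$
H=\sum_i2^{i-n}k_i(1-x_i).
$$
Using $|Y|=2Y^+-Y$, we deduce from (9) that
$$
J(\mathbf u)\ge\mathbb EX_{T-1}^3+\Lambda\big(C_1+\mathbb E[2Y^++H]\big),
\tag{10}
$$
with $C_1=-(2K-1)\theta-K(K+1)-\theta^2$.

*The formula.* On $G$ we have $Y=2(\Sigma-\tau)$. Outside $G$, a bet of size at least $L$ has the opposite sign, so $Y\le2(\Sigma-\tau)-2L<0$. Hence
$$
\mathbb E[2Y^+]=2^{1-n}\,\mathbb E\big[2(\Sigma-\tau)^+\mid G\big].
$$
The event $G_{i-1}$ has probability $2^{1-i}$, and $x_i$ depends only on the signs before stage $2i-1$. Therefore
$$
\mathbb EH\ge\sum_i2^{i-n}k_i\,\mathbb E\big[(1-x_i)\mathbf 1_{G_{i-1}}\big]
=2^{1-n}\sum_ik_i\,\mathbb E[1-x_i\mid G].
\tag{11}
$$
Equality holds if $x_i=1$ outside $G_{i-1}$ for every $i$.

We add the last two relations, using $2s^+=|s|+s$. The terms linear in $x_i$ cancel. With $C_2=\sum_ik_i+\frac12\sum_il_i-\tau$ and $J_0=\Lambda(C_1+2^{1-n}C_2)$, inequality (10) gives
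$$
J(\mathbf u)\ge J_0+\mathbb EX_{T-1}^3+2^{1-n}\Lambda\;\mathbb E\big[\,|\Sigma-\tau|\ \big|\ G\big].
\tag{12}
$$

*The gap.* If (8) is true, take a winning strategy and modify it so that (9) and (11) are equalities. This does not change $\Sigma$ on $G$. Then (12) is an equality, and $J(\mathbf u)\le J_0+8K^3$.

If a strategy does not win, the conditional expectation in (12) is at least $2^{-n}$. Then
$$
J(\mathbf u)\ge J_0-8K^3+2^{1-2n}\Lambda=J_0+16K^3 .
$$
So $J^*=J_0+12K^3$ has both properties. ∎

### 5.3 The classification

We can now state the main result, for all values of the parameters in section 2.

**Theorem 1.** *Fix $m\ge1$, rational $p,r\ge1$, and $q\ge1$ rational or infinite. Consider the evaluation of the nested distance between two SWI trees given by their marginals.*

1. *If $m=1$, $q=p$ or $q=\infty$, it can be done in polynomial time.*
2. *Otherwise it is PSPACE-complete. It remains so when every $P_t$ is uniform on $\{e_1,-e_1\}$, every $Q_t$ is uniform on two points, and $b=O(T)$.*
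3. *In case 2, under the exponential time hypothesis, no algorithm runs in time $2^{o(T+b)}$ times a polynomial in the input size.*

*Proof.* Lemmas 1 and 2 give item 1 and the space bound in item 2. For the lower bounds it is enough to treat $m=2$, since zero coordinates can be appended.

Given an instance of (8), build the game of section 5.1 and then the trees of Lemma 3. By (5), we can fix $\varepsilon_0$ so that the error in (7) is at most $\lambda$. Put $\Phi^*=1+\lambda J^*$. Lemma 4 gives
$$
\begin{aligned}
\min_{\mathbf u}\Phi(\mathbf u)&\le\Phi^*-\lambda&&\text{if (8) is true},\\
\Phi(\mathbf u)&\ge\Phi^*+\lambda&&\text{if $\mathbf u$ does not win}.
\end{aligned}
\tag{13}
$$
If (8) is false, no strategy wins.

All stakes and fees are at most $2^{O(T)}$ in absolute value, so we may take $R=2^{O(T)}$, and then $\lambda\ge2^{-O(T)}$. Moreover, $\Phi=1+O(\eta)$. By (3), one evaluation with $b=O(T)$ therefore decides (8). This proves item 2.

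By the sparsification lemma [8], the exponential time hypothesis excludes time $2^{o(N)}$ for 3-SAT, where $N$ counts both variables and clauses. The standard reduction [6, §34.5.5] produces a subset sum instance with $O(N)$ numbers of $O(N)$ bits. This is (8) with all $l_i=0$. Our construction then has $T=O(n+\log L)=O(N)$ and $b=O(N)$, which proves item 3. ∎

Each tree in the construction has $2^T$ scenarios. Item 3 thus says that, for high-precision evaluation in the hard cases, the running time cannot be subpolynomial in the number of scenarios. It also shows that the polynomial dependence on $2^b$ in Lemma 1 is optimal up to its degree. Both conclusions assume the exponential time hypothesis.

## 6 Examples

### 6.1 Optimal plans with long memory

When $q=p$, some optimal plan is a single product $\gamma_1\otimes\dots\otimes\gamma_T$ of one-stage couplings [5]. The following example shows how far this can fail, without any complexity assumption.

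**Proposition 1.** *Let $m\ge2$ and $q\notin\{p,\infty\}$. For every $\nu\ge2$ there are binary SWI trees with $T=5\nu+O(\log\nu)$ stages for which no optimal plan is a convex combination of fewer than $2^\nu$ product measures $\gamma_1\otimes\dots\otimes\gamma_T$.*

*Proof.* Apply the construction with $n=2\nu$, $\tau=2^\nu-1$ and
$$
(k_i,l_i)=(0,2^{i-1}),\qquad (k_{\nu+i},l_{\nu+i})=(2^{i-1},0),\qquad 1\le i\le\nu .
\tag{14}
$$
Here $\kappa=\nu+O(\log\nu)$, which gives the stated $T$. A strategy wins exactly when $x_{\nu+i}=1-v_i$ on $G$ for all $i\le\nu$, so (8) is true.

An optimal plan is a mixture of optimal strategies, and all of these win by (13). The pair $(\xi_t,\zeta_t)$ determines $(u_t,\sigma_t)$. Hence every pair of scenarios that lies in $G$ and in the support of the plan satisfies $x_{\nu+i}=1-v_i$. Each of the $2^\nu$ values of $(v_1,\dots,v_\nu)$ occurs in such a pair.

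Suppose that one product measure in the combination charges two such pairs with different values of $(v_1,\dots,v_\nu)$. It then charges the pair formed by the first $2\nu$ stages of one and the remaining stages of the other. This pair lies in $G$ and violates the relations above, a contradiction. ∎

### 6.2 Optimal scenario generation

From now on $m=q=r=2$, and $|\cdot|$ denotes the Euclidean norm. A *binary tree* has at most two successors at each node, with arbitrary positions and probabilities. It need not be SWI.

For $p\ne2$, take the trees $P$ and $Q$ of Lemma 3. Let $\mu$ be the SWI tree with marginals $\mu_t=(P_t+Q_t)/2$, which are uniform on the vertices of the quadrilaterals. A good two-point approximation of $\mu_t$ uses the midpoints of two opposite sides, and so it amounts to choosing an option. The next lemma shows that other approximations gain almost nothing.

**Lemma 5.** *Let $\Psi(\mathcal B)=(2/T)^\alpha\,\mathbf d_{\mathrm N}(\mu,\mathcal B)^p$. If $\varepsilon_0$ is small enough and $T$ is larger than a constant, then*
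$$
\min_{\mathbf u}\Phi(\mathbf u)-O(\eta^4)\ \le\ \inf_{\mathcal B\text{ binary}}\Psi(\mathcal B)\ \le\ \min_{\mathbf u}\Phi(\mathbf u).
$$
*If $\mathcal B$ is binary and SWI, then $\Psi(\mathcal B)\ge\Phi(\mathbf u)-O(\eta^4)$ for some strategy whose options do not depend on the signs.*

*Proof.* *Upper bound.* Fix a strategy and draw $\xi$ from $\mu$. At stage $t$, exactly one side $(u_t,\sigma_t)$ of the chosen option contains $\xi_t$. Let $\zeta_t$ be its midpoint. The signs so defined are independent and fair, and $\zeta_{\le t}$ and $\sigma_{\le t}$ determine each other. We thus have a plan between $\mu$ and a binary tree. By (2), $2|\xi_t-\zeta_t|^2=1+T\Delta_t(u_t,\sigma_t)$, so the normalized cost of this plan is $\Phi(\mathbf u)$.

*Value functions.* Fix $g\in C^3(\mathbb R)$ with $g'>0$, such that $g(z)=(1+z)^\alpha$ for $z\ge-1/2$ and $g(z)\le(1+z)^\alpha$ for $z\ge-1$. One obtains it by enlarging the derivative of $(1+z)^\alpha$ on $[-3/4,-1/2]$ until $g(-3/4)\le0$, and continuing to the left with a positive derivative. Define
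$$
U_t(z)=\min\ \mathbb E\,g(z+W),\qquad W=\sum_{s>t}\Delta_s(u_s,\sigma_s),
$$
where the minimum is over strategies for the stages after $t$. Then $U_T=g$, $U_0(0)=\min\Phi$, and
$$
U_{t-1}(z)=\min_u\tfrac12\sum_\sigma U_t\big(z+\Delta_t(u,\sigma)\big).
\tag{15}
$$

By (6), $W=O(\eta)$ and $\mathbb EW=O(\eta^2)$ for every strategy. So $\mathbb E\,g'(z+W)-g'(z)=O(\eta^2)$ on $[-2,32]$. On this interval, $U_t-g$ is therefore a minimum of $O(\eta^2)$-Lipschitz functions, and
$$
U_t(z')\ge U_t(z)+g'(z)(z'-z)-O\big(|z'-z|^2+\eta^2|z'-z|\big).
\tag{16}
$$

*One stage.* Take any binary tree and any plan between it and $\mu$. Given the joint past, $\xi_t$ has law $\mu_t$ and $\zeta_t$ takes at most two values. Project these values onto the disc of radius 2 about the origin, and call the results $y$ and $y'$. For a vertex $x$, let
$$
c_t(x)=2\min\big(|x-y|^2,|x-y'|^2\big)\in[0,32].
$$
The disc contains all vertices, so $c_t(\xi_t)\le2|\xi_t-\zeta_t|^2$. Put
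$$
z_t=\frac1T\sum_{s\le t}\big(c_s(\xi_s)-1\big)\in[-1,31].
$$

For an option $u$ and a vertex $x$ on the side $(u,\sigma)$, write
$$
c^u(x)=1+T\Delta_t(u,\sigma),\qquad z^u(x)=z_{t-1}+\Delta_t(u,\sigma).
$$
We claim that some option $u$, depending only on $t,y,y'$, satisfies
$$
\frac14\sum_xg'\big(z^u(x)\big)\big(c_t(x)-c^u(x)\big)\ge c_*D^2,
\qquad D=\max_x|c_t(x)-c^u(x)|,
\tag{17}
$$
where $c_*>0$ depends only on $p$. To prove this, partition the vertices according to the nearer of $y$ and $y'$, breaking ties by a fixed rule.

Suppose first that the parts are the two sides of an option $u$. Then $z^u$ is constant on each part. Let $\delta$ be the distance from the midpoint of a side to the point, $y$ or $y'$, assigned to it. On the two endpoints of this side, $c_t-c^u$ has mean $2\delta^2$ and absolute value at most $16\delta$. Since $g'$ has a positive minimum on $[-2,32]$, (17) follows.

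For any other partition, take $u=0$. On the exact square $\{\pm e_1,\pm e_2\}$, the least possible mean of $c_t$ is $4/3$ for a split into three vertices and one. It is $2$ for the split into diagonals and for a single part. For our quadrilateral the mean is thus at least $4/3-O(\varepsilon_0)$. Meanwhile, $c^u=1+O(\varepsilon_0)$ and $g'(z^u)=g'(z_{t-1})+O(\varepsilon_0)$. So the left side of (17) is at least a positive constant, and $D\le32$. This proves the claim.

*Summing over stages.* Apply (16) between $z^u(\xi_t)$ and $z_t$, and then use (15) and (17). For large $T$ we obtain
$$
\mathbb E\big[U_t(z_t)\mid\text{past}\big]
\ge U_{t-1}(z_{t-1})+\frac1T\Big(c_*D^2-O\big(D^2/T+\eta^2D\big)\Big)
\ge U_{t-1}(z_{t-1})-O(\eta^4/T),
$$
where the last step minimizes over $D$. Consequently, the normalized cost of the plan is at least
$$
\mathbb E(1+z_T)^\alpha\ge\mathbb E\,g(z_T)\ge U_0(0)-O(\eta^4).
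$$

If the tree is SWI, the option in (17) depends only on $t$. Repeat the argument with the minima in the definition of $U_t$ and in (15) restricted to these options. This proves the last assertion. ∎

**Theorem 2.** *Fix a rational $p\ge1$ and use the Euclidean metric. Given a planar SWI tree $\mu$ with four equally likely outcomes per stage, consider the infimum of $\mathbf d_{\mathrm N}(\mu,\mathcal B)$ over all binary trees $\mathcal B$.*

1. *If $p=2$, it is attained by a SWI tree and can be evaluated in polynomial time.*
2. *If $p\ne2$, its evaluation is PSPACE-hard. Moreover, for some $\mu$ it is strictly smaller than the infimum over binary SWI trees.*

*Proof.* Let $p=2$. Given the past, the expected value of $|\xi_t-\zeta_t|^2$ is at least the optimal K-means cost of $\mu_t$ with two centers. The product of the optimal two-point approximations attains all these bounds, as in [5, §6]. Each factor is found by listing the partitions of four points.

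Let $p\ne2$. Append pairs $k_i=l_i=0$ to (8) until $T$ is large enough for Lemma 5. Choose $\varepsilon_0$ so that (13) holds and the errors in Lemma 5 are at most $\lambda$. Then $\inf\Psi\le\Phi^*-\lambda$ if (8) is true, and $\inf\Psi\ge\Phi^*$ if it is false. One evaluation with $b=O(T)$ distinguishes these cases.

Finally, take the instance (14) with $\nu$ large. The formula is true, so $\inf\Psi\le\Phi^*-\lambda$. A strategy that ignores the signs cannot win. By (13) and the last assertion of Lemma 5, every binary SWI tree has $\Psi\ge\Phi^*$. ∎

The gap obtained in this last example is exponentially small in $T$. It shows that the restriction to SWI trees loses exact optimality when $p\ne2$, but it does not show that stagewise K-means is a poor approximation.

## References

[1] J. Backhoff, M. Beiglböck, Y. Lin and A. Zalashko. Causal transport in discrete time and applications. *SIAM J. Optim.*, 27, 2017.

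[2] S. Ben Daniel. Causal distance: comparing randomized computations that must be matched in time. arXiv:2612.12703, 2026.

[3] S. Ben Daniel. The complexity of causal distance between randomized computations. arXiv:2612.12708, 2026.

[4] G. Beylkin and L. Monzón. Approximation by exponential sums revisited. *Appl. Comput. Harmon. Anal.*, 28, 2010.

[5] F. G. Cabral and B. F. P. da Costa. Nested distance for stagewise-independent processes. arXiv:1711.10633, 2017.

[6] T. H. Cormen, C. E. Leiserson, R. L. Rivest and C. Stein. *Introduction to Algorithms*. MIT Press, third edition, 2009.

[7] C. Haase and S. Kiefer. The odds of staying on budget. *ICALP*, 2015. arXiv:1409.8228.

[8] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 63, 2001.

[9] G. Ch. Pflug. Version-independence and nested distributions in multistage stochastic optimization. *SIAM J. Optim.*, 20, 2009.

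[10] G. Ch. Pflug and A. Pichler. A distance for multistage stochastic optimization models. *SIAM J. Optim.*, 22, 2012. The distance was introduced in [9].

[11] G. Ch. Pflug and A. Pichler. Approximation of multistage stochastic processes. arXiv:2611.35763, 2026.

[12] J. Piribauer, O. Sankur and C. Baier. The variance-penalized stochastic shortest path problem. arXiv:2204.12280, 2022.

[13] L. Rüschendorf. The Wasserstein distance and approximation theorems. *Z. Wahrsch. Verw. Gebiete*, 70, 1985.

[14] B. Taşkesen, S. Shafieezadeh-Abadeh, D. Kuhn and K. Natarajan. Discrete optimal transport with independent marginals is #P-hard. arXiv:2203.01161, 2022.

[15] S. Travers. The complexity of membership problems for circuits over sets of integers. *Theoret. Comput. Sci.*, 369, 2006.

[16] C. Villani. *Topics in Optimal Transportation*. American Mathematical Society, 2003.
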